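# Efficiency Bounds and Efficient Estimation for Many Weak Instrument Interactions via Free Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise interactions among $p$ independent instruments identify the causal effect in a structural accelerated failure time model even when every instrument is invalid. Existing methods combine the resulting weak moments by generalized empirical likelihood (GEL), which ignores that they are the entries of a symmetric matrix. We determine what this costs. Let $s$ be the signal-to-noise ratio per interaction and $\mu$ the limiting eigenvalue distribution of the matrix of interaction coefficients. Up to a factor that accounts for the errors and for right censoring, the information per interaction is $s-1+\Phi$, where $\Phi$ is the free Fisher information of the free convolution of $\mu$ with the semicircle law. An estimator that shrinks eigenvalues comes arbitrarily close to this bound without knowing $\mu$. No estimator can improve on the bound for more than an $e^{-cp^2}$ fraction of the possible eigenvector bases. GEL is efficient if and only if the censoring-adjusted errors are asymptotically homoskedastic and $\mu$ is the semicircle law with variance $s$. Its relative efficiency can be arbitrarily small.

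## 1 Introduction

Biobanks allow genetic variants to serve as instruments for the effect of an exposure on the time to disease onset. Many variants also affect the outcome directly and are therefore invalid. Zhang, Yao, Liu and Sun (2025) showed that centered products of independent variants remain valid when the direct effects are additive. Bu, Su, Zhang, Zhao and Liu (2026) extended this strategy to right-censored outcomes. Interactions are numerous and weak, so both papers use estimators from the generalized empirical likelihood (GEL) family. The variance of these estimators contains the additional term of Newey and Windmeijer (2009); see also Wang, Chan and Ye (2025). Zhang et al. give the efficiency bound for a fixed number of interactions, and Bu et al. leave the bound under many weak moments open.

Interactions differ from a generic collection of instruments in one respect. They are indexed by pairs, so their first-stage coefficients form a symmetric matrix. GEL is unchanged by any invertible linear transformation of the moments and cannot use this arrangement. We ask how much information about the causal effect the arrangement carries.

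Three lines of work bear on this question. The first proves that limited information maximum likelihood has optimality properties in Gaussian models, among procedures invariant to all rotations of the instruments (Chamberlain, 2007; Chioda and Jansson, 2009; see also Kolesár, 2018). Applied to interactions, that invariance discards the matrix.

The second learns a better instrument from the first stage. It uses sparsity (Belloni, Chen, Chernozhukov and Hansen, 2012) or the distribution of the individual coefficients (Lindsay, 1985; Bickel and Ritov, 1987; Zhao, Chen, Wang and Small, 2019). We take from it the principle that the posterior mean of the first stage is the instrument to use. These methods do not exploit relations between different entries of a dense matrix.

The third concerns the denoising of large matrices. The eigenvalue shrinkage that we use is due to Bun, Allez, Bouchaud and Potters (2016). Its mean squared error was derived by Maillard, Krzakala, Mézard and Zdeborová (2022) and Pourkamali, Barbier and Macris (2023), and Maillard et al. (2024) applied it to prediction from quadratic features. That work does not involve endogeneity, censoring or inference on a structural parameter.

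We make three contributions.

1. We construct an estimator that shrinks the eigenvalues of the estimated interaction matrix. It yields valid Wald intervals under right censoring, and its variance approaches an explicit bound determined by Voiculescu's free Fisher information. With $m$ interactions, it requires $m^2/n\to0$, compared with $m^3/n\to0$ in Bu et al.
2. We prove the matching lower bound in the semiparametric censored-data model, without Gaussian errors or an invariance restriction. It is stronger than a minimax bound, since it holds outside an exponentially small set of eigenvector bases.
3. We characterize when GEL is efficient. Under homoskedasticity its loss of information is exactly the deficit in the free Cramér–Rao inequality. In that case, for interaction matrices of rank $o(p)$, the whole additional variance term can be removed.

Section 2 states the model, and Section 3 defines the bound. Section 4 presents the estimator, and Section 5 gives the main theorems. Section 6 compares the bound with GEL, and Section 7 discusses limitations. All proofs are in the Supplementary Material.

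## 2 Structural AFT model with pairwise interactions

Let $T$ be the log failure time, $C$ the log censoring time, $D$ the exposure, and $Z\in\mathbb R^p$ the candidate instruments. We observe $n$ independent copies of $O=(Y,\delta,D,Z)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The law of the data and the dimension $p$ depend on $n$. Put
$$V=(1,Z^\top)^\top,\qquad h=(Z_jZ_k)_{j<k}\in\mathbb R^m,\qquad m=p(p-1)/2 .$$
The structural accelerated failure time (AFT) model of Bu et al. is
$$T=\beta D+\phi^\top V+\varepsilon,\qquad D=\theta^\top V+\varphi^\top h+r(Z)+\nu,\qquad E(\varepsilon\mid Z)=E(\nu\mid Z)=0. \tag{1}$$
The vector $\phi$ is unrestricted, so all instruments may be invalid. The remainder $r$ collects higher-order terms. Write $G(u)=P(C\ge u\mid Z,D)$. Throughout, "bounded" means bounded uniformly in $n$.

**Assumption 1 (Independent instruments).** The $Z_j$ are independent and bounded, with mean zero and variance one.

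**Assumption 2 (Errors and censoring).** The quantities $\beta,\varepsilon,\nu,r$ are bounded. Given $(Z,D)$, the variable $T$ has a continuous distribution and is independent of $C$. The variable $G(T)$ is bounded away from zero.

The last requirement says that follow-up is long enough for every possible failure time to be observed. The uncensored model is the case $G\equiv1$.

## 3 The interaction matrix and its free Fisher information

### 3.1 Censoring-adjusted residuals

Let $\xi(u)=E(T\mid T\ge u,Z,D)$. The augmented inverse probability of censoring weighted outcome (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007) is
$$T^\dagger=\frac{\delta\{Y-\xi(Y)\}}{G(Y)}+\xi(-\infty)+\int_{-\infty}^Y\frac{d\xi(u)}{G(u)} . \tag{2}$$
Averaging over $C$ gives $E(T^\dagger\mid T,D,Z)=T$. This identity uses only the correctness of $G$. The residual $e=T^\dagger-\beta D-\phi^\top V$ is bounded, and $he$ is the pairwise moment function of Bu et al. at the true parameters.

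Let $\Sigma(Z)$ be the conditional covariance matrix of $(e,\nu)$. Define
$$\sigma^2=E(e^2\mid Z),\qquad \gamma=E(e\nu\mid Z)/\sigma^2,\qquad \omega^2=E\{(\nu-\gamma e)^2\mid Z\},$$
$$\iota=\lim E(\sigma^{-2}),\qquad \kappa=\lim E(\omega^{-2}).$$
Censoring enters the bound only through $\iota$ and $\kappa$.

### 3.2 The efficiency bound

For symmetric $p\times p$ matrices write $\langle A,B\rangle=p^{-1}\operatorname{tr}(AB)$ and $|A|^2=\langle A,A\rangle$. Let $\operatorname{off}A=A-\operatorname{diag}A$. For $b\in\mathbb R^m$, let $M(b)$ be the symmetric matrix with zero diagonal and entries $b_{jk}/\sqrt{p-1}$, so that $|M(b)|^2=\|b\|^2/m$. The *interaction matrix* is
$$A=M(\sqrt{n\kappa}\,\varphi).$$
Suppose that $|A|^2\to s$ and that the empirical eigenvalue distribution of $A$ converges to $\mu$.

Let $W$ be the symmetric Gaussian matrix with density proportional to $\exp(-m|W|^2/2)$. Its limiting eigenvalue distribution is the semicircle law with variance one. The limiting eigenvalue distribution of $A+W$ is the free convolution of $\mu$ with that law, and it has a density $\rho$. Define
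$$\zeta(x)=2\,\mathrm{p.v.}\!\int\frac{\rho(y)}{x-y}\,dy,\qquad \Phi=\int\zeta^2\rho=\frac{4\pi^2}{3}\int\rho^3 .$$
The number $\Phi$ is the free Fisher information of $\rho$ (Voiculescu, 1993, 1998). Our bound for the asymptotic variance of $\sqrt m(\hat\beta-\beta)$ is
$$v^*=\frac{\kappa}{\iota\,\mathcal J},\qquad \mathcal J=s-1+\Phi. \tag{3}$$

The formula has the following motivation. The first stage reveals approximately $R=A+W$. An instrument with coefficient matrix $\hat A$ carries information proportional to $\langle A,\hat A\rangle^2/|\hat A|^2$. This ratio is $s$ for the infeasible choice $\hat A=A$, and $s^2/(1+s)$ for any multiple of $R$. It is $\mathcal J$ for $\hat A=R-\zeta(R)$, where a function of a matrix acts on its eigenvalues.

## 4 Estimation procedure

We use sample splitting as in Angrist and Krueger (1995) and Chernozhukov et al. (2018). Apart from the nuisance estimators, the only tuning parameter is an integer $K\ge2$. Let $\Gamma=\beta\theta+\phi$ be the main effects on the outcome.

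**Algorithm 1.**

1. Split the sample into folds $I_0,\dots,I_K$ of size $N=\lfloor n/(K+1)\rfloor$.
2. On $I_0$, compute $\hat G,\hat\xi,\hat\theta,\hat\Gamma,\hat\sigma,\hat\gamma,\hat\omega,\hat\kappa$ and a preliminary estimator $\tilde\beta$. On the other folds, let $\hat T$ be (2) evaluated at $(\hat G,\hat\xi)$, and set
$$X=D-\hat\theta^\top V,\quad \hat e=\hat T-\hat\Gamma^\top V-\tilde\beta X,\quad \hat u=(X-\hat\gamma\hat e)/\hat\omega^2,\quad w=\hat\sigma^{-2}.$$
3. For $k=1,\dots,K$, form
$$y_k=(N\hat\kappa)^{-1/2}\sum_{i\in I_k}h_i\hat u_i,\qquad R_k=M\Big((K-1)^{-1/2}\sum_{1\le l\le K,\ l\ne k}y_l\Big).$$
4. With $\lambda_1,\dots,\lambda_p$ the eigenvalues of $R_k$, define $\hat b_k$ by
$$M(\hat b_k)=\operatorname{off}\{R_k-\hat g_k(R_k)\},\qquad \hat g_k(x)=\frac2p\sum_{j=1}^p\frac{x-\lambda_j}{(x-\lambda_j)^2+K^{-2}} .$$
5. Within $I_k$, regress $h_i^\top\hat b_k/\sqrt m$ on $V_i$ with weights $w_i$, and call the residuals $Q_i$.
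6. Summing over $I_1\cup\dots\cup I_K$, return
$$\hat\beta=\frac{\sum w_iQ_i\hat T_i}{\sum w_iQ_iD_i},\qquad \widehat{\mathrm{se}}=\frac{(\sum w_iQ_i^2)^{1/2}}{|\sum w_iQ_iD_i|}.$$

Steps 3–6 require $K$ eigendecompositions of order $p$ and no inversion of an $m\times m$ matrix.

## 5 Asymptotic properties

Write $\|\cdot\|_2$ for the $L^2$ norm over a new observation.

**Condition 1 (Many weak interactions).** We have $p\to\infty$, $m^2/n\to0$ and $\|r\|_2=o(\sqrt{m/n})$. Moreover, $|A|^2\to s\in(0,\infty)$, and the eigenvalue distribution of $A$ converges weakly to a compactly supported $\mu$.

In this regime the two terms of the GEL variance have the same order. Since $A$ has trace zero, $\mu$ has mean zero. Its second moment $s_\mu$ is at most $s$. The inequality is strict when a vanishing fraction of the eigenvalues carries a positive share of the signal.

**Condition 2 (Conditional covariance).** (i) The eigenvalues of $\Sigma(Z)$ are bounded away from zero, and $E\|\Sigma(Z)-\Sigma_0(\Theta^\top Z)\|^2\to0$. Here $\Sigma_0$ is a fixed, bounded, continuous and uniformly positive definite function on $\mathbb R^d$. The $p\times d$ matrix $\Theta$ has bounded norm, and $\Theta^\top Z$ converges in distribution. (ii) Either (a) $\|A\|_{\rm op}$ is bounded, or (b) $\Sigma_0$ is constant.

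Censoring creates heteroskedasticity because the main effects move the failure time relative to the censoring time. Condition 2 allows the variances to depend on any fixed number of such linear scores.

**Condition 3 (Nuisance estimation).** (i) The difference $\hat T-T$ is bounded, $\|\hat T-T^\dagger\|_2=o_p(1)$, and $\|E(\hat T-T\mid Z)\|_2=o_p(n^{-1/2})$. (ii) The functions $\hat\sigma^{\pm1},\hat\omega^{\pm1},\hat\gamma$ are bounded and $L^2$-consistent, and $\tilde\beta,\hat\kappa$ are consistent. (iii) $\|\hat\theta-\theta\|+\|\hat\Gamma-\Gamma\|=o_p(\sqrt{m/n})$.

The bias in (i) is the usual doubly robust product of the errors in $\hat G$ and $\hat\xi$. It is zero when $G$ is known. Part (ii) requires no rate, and part (iii) is weaker than the least squares rate $\sqrt{p/n}$.

**Theorem 1 (Attainment).** *There are constants $v_K$, depending only on $(K,s,\mu,\iota,\kappa)$, with the following properties. Under Assumptions 1–2 and Conditions 1–3, for every sufficiently large fixed $K$,*
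$$\frac{\hat\beta-\beta}{\widehat{\mathrm{se}}}\to N(0,1)\quad\text{in distribution},\qquad m\,\widehat{\mathrm{se}}^2\le v_K+o_p(1).$$
*As $K\to\infty$, $v_K/v^*\to1$ uniformly over $\mu$ and over $s$ in compact subsets of $(0,\infty)$.*

Thus one choice of $K$ brings the estimator within any prescribed factor of the bound for all spectra at once.

Weak interactions are a small perturbation of no interactions, and we state the lower bound accordingly. Fix any sequence of *reference laws* that satisfies (1) with $\beta=\beta_0$, $\varphi=0$ and $r=0$, together with Assumptions 1–2 and Condition 2(i). Let $p\to\infty$ and $m^2/n\to0$. Fix a centered, compactly supported $\mu$ and a positive $s\ge s_\mu$, with $s=s_\mu$ unless $\Sigma_0$ is constant.

Let $\Lambda$ be diagonal with trace zero, bounded entries and eigenvalue distribution converging to $\mu$. Let $\Pi$ be the law of $B=U\Lambda U^\top$, where $U$ is a uniformly distributed rotation. Put
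$$A_B=A_0+\operatorname{off}B,$$
where $A_0$ has the value $\{p(s-s_\mu)/2\}^{1/2}$ in positions $(1,2)$ and $(2,1)$ and is zero elsewhere. Under $\Pi$, $|\operatorname{diag}B|\to0$ in probability.

**Theorem 2 (Lower bound).** *There are laws $P_{t,B}$ in model (1), defined for small $|t|$, with causal effect $\beta_0+t$ and interaction matrix $A_B$. They have the same instrument distribution and censoring mechanism as the reference law, and their densities relative to it tend to one uniformly. They have the following properties.*

*(i) If $t=O(m^{-1/2})$ and $|\operatorname{diag}B|\to0$, then $P_{t,B}$ satisfies Assumptions 1–2 and Conditions 1–2 with the given $(s,\mu,\iota,\kappa)$. The nuisance parameters of the reference law satisfy Condition 3.*

*(ii) For every $v<v^*$ there are $L,c>0$ such that, for all large $n$ and every estimator $\check\beta$,*
$$\Pi\Big\{B:\ \sup_{|t|\le L/\sqrt m}E_{t,B}\min\{m(\check\beta-\beta_0-t)^2,\,4L^2\}\le v\Big\}\le e^{-cp^2}.$$

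The estimator in (ii) may know the eigenvalues $\Lambda$, the censoring mechanism and the entire reference law. By (i) and Theorem 1, every level above $v^*$ is achieved on a set of $\Pi$-probability tending to one. Hence $v^*$ is the exact threshold, and knowledge of the eigenvalues does not lower it.

## 6 Comparison with generalized empirical likelihood

Consider GEL based on all $m$ pairwise moments. Write $\Omega_{ab}=E(ab\,hh^\top)$ for $a,b\in\{e,\nu\}$. Up to negligible terms, the variance formula of Newey and Windmeijer (2009), used in Theorem 3 of Bu et al., is $(H+\mathcal V)/H^2$, where
$$H=n\varphi^\top\Omega_{ee}^{-1}\varphi,\qquad \mathcal V=\operatorname{tr}\{\Omega_{ee}^{-1}(\Omega_{\nu\nu}-\Omega_{\nu e}\Omega_{ee}^{-1}\Omega_{e\nu})\}.$$
Let $v_{\rm GEL}=\lim m(H+\mathcal V)/H^2$.

**Theorem 3 (Efficiency of GEL).** *Suppose Assumptions 1–2 and Conditions 1–2 hold.*

*(i) We have $v^*\le v_{\rm GEL}$. Equality holds if and only if $\Sigma(Z)$ converges in probability to a constant and $\mu$ is the semicircle law with variance $s$.*

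*(ii) If $\Sigma_0$ is constant, then*
$$\frac1{v^*}-\frac1{v_{\rm GEL}}=\frac\iota\kappa\Big(\Phi-\frac1{1+s}\Big),\qquad \frac{v_{\rm GEL}}{v^*}=\frac{(1+s)\mathcal J}{s^2}.$$

*(iii) If $\mu$ has an atom of mass at least $1-\alpha$, then $\mathcal J\ge s-4\alpha$.*

Under heteroskedasticity, part of the gain is the familiar gain from weighting. Part (ii) isolates the gain from the matrix arrangement. The inequality $\Phi\ge1/(1+s)$ is the free Cramér–Rao inequality. Among homoskedastic problems of a given strength, the GEL variance is therefore the bound for the worst spectrum and for no other.

Two homoskedastic examples show the size of the difference. If $A$ has rank $o(p)$, then $\Phi=1$ and $v^*=\lim m/H$. This is the variance available when $\varphi$ is known. The GEL variance is larger by the factor $1+1/s$, which is unbounded as $s\to0$.

Next, suppose the exposure depends on the sum of squares of $\alpha p$ pathway scores with loadings $\ell_{jl}=\pm1$, so that $\varphi_{jk}\propto\sum_l\ell_{jl}\ell_{kl}$. For random signs the coefficients are dense and have an asymptotically normal histogram. Nevertheless, $A$ has an eigenvalue of multiplicity at least $(1-\alpha)p$. With $s=1/2$ and $\alpha=1/40$, Theorem 3 gives $v_{\rm GEL}/v^*\ge2.4$.

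## 7 Discussion

The information in weak pairwise interactions depends on their eigenvalue distribution as well as their total strength. On the scale of (3), not knowing the interaction coefficients costs $1-\Phi$. Under homoskedasticity, GEL pays the largest possible cost, $s/(1+s)$, for every spectrum.

The results are asymptotic, and we have not studied finite-sample performance or the choice of $K$. They require sufficient follow-up, bounded errors and $p^4=o(n)$. Theorem 2 leaves room for further gains on exceptional matrices, such as those with sparse entries. Combining entrywise and spectral shrinkage remains open, as does the treatment of non-negligible interactions of order three or more.

---

# Supplementary Material

## S1 Preliminary results

We write $\lesssim$ for inequality up to a constant independent of $n$, and $\|\cdot\|_F$ for the Frobenius norm. We use four known facts.

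**(F1) Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). The coordinates of $(V,h)$ are orthonormal, and $\|f\|_4\lesssim\|f\|_2$ on their span. Hence, for $f_1,f_2$ in the span and any random variable $a$,
$$|E(af_1f_2)|\lesssim\|a\|_2\|f_1\|_2\|f_2\|_2. \tag{S1}$$

**(F2) Free convolution** (Pastur, 1972; Biane, 1997). If the eigenvalue distribution of a deterministic matrix $A$ converges to $\mu$, that of $A+W$ converges in probability to $\rho(x)\,dx$. This limit is weakly continuous in $\mu$. For every $\mu$, we have $\rho\le1/\pi$, and $\rho^3$ is Lipschitz with an absolute constant.

By equicontinuity and Scheffé's lemma, weak convergence of $\mu$ implies convergence of $\rho$ pointwise and in $L^1$, $L^2$ and $L^3$. Thus $\Phi$ is weakly continuous in $\mu$. So is $\zeta\in L^2(dx)$, which is $2\pi$ times the Hilbert transform of $\rho$. The function
$$\zeta_\eta(x)=2\int\frac{x-y}{(x-y)^2+\eta^2}\rho(y)\,dy$$
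is the Poisson smoothing of $\zeta$, and it converges to $\zeta$ in $L^2(dx)$ as $\eta\to0$. Suppose $\mu$ has a finite second moment and $g$ is Lipschitz. Symmetrizing $\int g\zeta_\eta\rho$ and letting $\eta\to0$ gives
$$\int g\zeta\rho=\iint\frac{g(x)-g(y)}{x-y}\rho(x)\rho(y)\,dx\,dy,\qquad\text{in particular}\quad\int x\zeta\rho=1. \tag{S2}$$

**(F3) Gaussian coupling** (Bonis, 2020, Theorem 1). Let $X_1,\dots,X_N$ be i.i.d. in $\mathbb R^k$ with mean zero and identity covariance. The quadratic Wasserstein distance from $N^{-1/2}\sum X_i$ to $N(0,I_k)$ is at most
$$14N^{-1/2}k^{1/4}\big\|E(X_1X_1^\top\|X_1\|^2)\big\|_F^{1/2}.$$
If $\sup_{\|u\|=1}E(u^\top X_1)^4$ is bounded, the matrix here has operator norm $O(k)$, so the distance is $O(k/\sqrt N)$.

**(F4) Gaussian channels** (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). Let a bounded vector $b$ be observed as $\sqrt\lambda b$ plus standard normal noise, and let $\mathcal C$ be its posterior covariance. The derivative in $\lambda$ of the mutual information is $E\operatorname{tr}\mathcal C/2$. The derivative of $E\operatorname{tr}\mathcal C$ is $-E\operatorname{tr}\mathcal C^2$.

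Call a bounded function $w(Z)$ a *weight* if it is within $o(1)$ in $L^2$ of a fixed bounded continuous function of $\Sigma_0(\Theta^\top Z)$. The entries of $\Sigma(Z)$ are weights, as are $\sigma^{-2}$ and $\omega^{-2}$. Let $\mathcal D_c$ be the set of $b$ with $\|M(b)\|_{\rm op}\le c$ in case (a) of Condition 2, and with $|M(b)|\le c$ in case (b).

**Lemma S1.** *For a weight $w$, let $\Delta_w=E\{(w-Ew)hh^\top\}$. For each fixed $c$,*
$$\sup_{b\in\mathcal D_c}\big\{\|\Delta_wb\|+\|E(wVh^\top)b\|\big\}=o(\sqrt m),\qquad \|\Delta_w\|_F^2=o(m).$$

*Proof.* Put $f=h^\top b/\sqrt m$ and $\mathcal T(w)=E\{(w-Ew)f\,(V^\top,h^\top)^\top\}$. Since $E(fV)=0$, the first claim says that $\mathcal T(w)\to0$ uniformly in $b$. The map $\mathcal T$ is linear, and (S1) gives $\|\mathcal T(w)\|\lesssim\|w-Ew\|_2$. This settles case (b).

In case (a), the vectors $\Theta^\top Z$ are uniformly sub-Gaussian. The functions $x\mapsto e^{a^\top x}$ therefore span a dense subspace of $L^2$ of the limit law. By uniform integrability and the bound on $\mathcal T$, it suffices to treat $w=e^{t^\top Z}/Ee^{t^\top Z}$ with $\|t\|$ bounded.

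Under the law tilted by this $w$, the $Z_j$ are independent. Their means $u_j$ and variances $\tau_j$ satisfy $|u_j|+|\tau_j-1|\lesssim|t_j|$. Write $f=Z^\top SZ$, where $S=M(b)/\sqrt{2p}$ has zero diagonal. For $j\ne k$,
$$E(wf)=u^\top Su,\qquad E(wfZ_j)=u_j\,u^\top Su+2\tau_j(Su)_j,$$
$$E(wfZ_jZ_k)=u_ju_k\,u^\top Su+2u_j\tau_k(Su)_k+2u_k\tau_j(Su)_j+2\tau_j\tau_kS_{jk}.$$
The corresponding untilted values are $0$, $0$ and $2S_{jk}$. Every row of $S$ has norm at most $\|S\|_{\rm op}$, so $\|\mathcal T(w)\|\lesssim\|S\|_{\rm op}=O(p^{-1/2})$.

For the second claim, take $b\sim N(0,I_m)$, so that $E\|\Delta_wb\|^2=\|\Delta_w\|_F^2$. We have $b\in\mathcal D_3$ with probability tending to one, and $\|\Delta_w\|_{\rm op}$ is bounded. The first claim then gives the second. ∎

Call $g$ *smooth* if it is bounded and has two bounded derivatives.

**Lemma S2.** *Let $A$ be deterministic and symmetric, with $|A|$ bounded and eigenvalue distribution converging to $\mu$. Put $R=A+W$. For smooth $g$, in probability,*
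$$\langle A,g(R)\rangle\to\int(x-\zeta)g\rho,\qquad\langle R,g(R)\rangle\to\int xg\rho,\qquad|g(R)|^2\to\int g^2\rho .$$

*Proof.* The last two limits follow from (F2) and $|R|=O_p(1)$. Let $\lambda_j$ be the eigenvalues of $R$. Gaussian integration by parts gives
$$E\langle W,g(R)\rangle=\frac1mE\Big\{\sum_{j<k}\frac{g(\lambda_j)-g(\lambda_k)}{\lambda_j-\lambda_k}+\sum_jg'(\lambda_j)\Big\}.$$
This converges to $\int g\zeta\rho$ by (S2). The map $R\mapsto g(R)$ is Lipschitz in the Frobenius norm, so the Gaussian Poincaré inequality gives $\operatorname{Var}\langle W,g(R)\rangle=O(1/m)$. Now use $A=R-W$. ∎

The value in the next lemma is the one found by Maillard et al. (2022) and Pourkamali et al. (2023). We give a direct proof of the inequality that we need.

**Lemma S3.** *If $B\sim\Pi$ and $R=B+W$, then $\liminf E|B-E(B\mid R)|^2\ge1-\Phi$.*

*Proof.* The posterior mean is the gradient of
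$$\Psi(R)=m^{-1}\log\int e^{m\langle R,B\rangle}\,d\Pi(B).$$
This function is convex and invariant under orthogonal conjugation. For diagonal $R$, invariance under sign changes shows that the gradient is diagonal. Call its entries $g_j$. Monotonicity of the gradient, applied to $R$ and to $R$ with two entries exchanged, gives $(g_j-g_k)(\lambda_j-\lambda_k)\ge0$. Hence $E(B\mid R)=g_R(R)$ almost surely, for a nondecreasing function $g_R$ bounded by $\sup_n\|\Lambda\|_{\rm op}$.

For a fixed smooth $g$, Lemma S2 and (S2) give
$$|B-g(R)|^2\to s_\mu-2\int(x-\zeta)g\rho+\int g^2\rho\ \ge\ s_\mu-\int(x-\zeta)^2\rho=1-\Phi,$$
where we used $\int x^2\rho=1+s_\mu$.

Fix $\epsilon>0$. Since $\rho$ is a density, the uniformly bounded monotone functions are covered by finitely many brackets $[g^-,g^+]$ with smooth endpoints and $\int(g^+-g^-)^2\rho\le\epsilon^2$. For the bracket containing $g_R$,
$$|g_R(R)-g^-(R)|\le|g^+(R)-g^-(R)|\le\epsilon+o_p(1).$$
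Thus $|B-g_R(R)|^2\ge1-\Phi-O(\epsilon)-o_p(1)$. Take expectations and let $\epsilon\to0$. ∎

## S2 Proof of Theorem 1

Condition on $I_0$. By passing to subsequences, we may treat the nuisance estimators as deterministic sequences that satisfy Condition 3 with $o$ in place of $o_p$. Put
$$\tilde e=\hat T-\beta D-\phi^\top V,\quad\bar e=E(\tilde e\mid Z),\quad e^\circ=\tilde e-\bar e,\quad x_k=(N\iota)^{-1/2}\sum_{i\in I_k}w_ie_i^\circ h_i .$$

**Step 1: Gaussian coupling.** We have
$$\hat e=\tilde e+\{\Gamma-\hat\Gamma-\beta(\theta-\hat\theta)\}^\top V+(\beta-\tilde\beta)X .$$
The variables $X$ and $\hat e$ are bounded, and $\|X-\nu\|_2+\|\hat e-e\|_2\to0$. Both $E(X\mid Z)-\varphi^\top h$ and $E(\hat e\mid Z)$ have $L^2$ norm $o(\sqrt{m/n})$. Bessel's inequality and Lemma S1 give
$$Ey_k=\sqrt{N\kappa}\,\varphi+o(\sqrt m).$$

Let $\Xi$ be the covariance matrix of $(x_k,y_k)$. The variables $e$ and $\nu-\gamma e$ are uncorrelated given $Z$. By (S1), $\Xi$ is therefore within $o(1)$ in operator norm of the block diagonal matrix with blocks $E(\sigma^{-2}hh^\top)/\iota$ and $E(\omega^{-2}hh^\top)/\kappa$. Its eigenvalues are bounded above and away from zero. Lemma S1 and the inequality $|\sqrt x-1|\le|x-1|$ yield
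$$\|\Xi^{1/2}-I\|_F=o(\sqrt m),\qquad\sup_{b\in\mathcal D_c}\|(\Xi^{1/2}-I)(b,0)\|=o(\sqrt m). \tag{S3}$$

By (F1), (F3) and $m^2/n\to0$, we can construct standard normal vectors $(\chi_k,\chi_k')\in\mathbb R^{2m}$, independently across folds, such that
$$\|(x_k,y_k-Ey_k)-\Xi^{1/2}(\chi_k,\chi_k')\|=o_p(1). \tag{S4}$$

**Step 2: The instrument.** Let $c_K=(K-1)/(K+1)$. Form $W_k$ by adding an independent Gaussian diagonal to $M\{(K-1)^{-1/2}\sum_{l\ne k}\chi_l'\}$, so that $W_k$ has the law of $W$. Put $R_k^0=\sqrt{c_K}A+W_k$. By (S3) and (S4), $|R_k-R_k^0|=o_p(1)$.

Let $\rho_K$ and $\zeta^K$ be the functions $\rho$ and $\zeta$ for the limiting spectrum of $\sqrt{c_K}A$, and put $g_K=\zeta^K_{1/K}$. The eigenvalue distribution of $R_k$ converges to $\rho_K$ by the Hoffman–Wielandt inequality. The kernels defining $\hat g_k$ are uniformly bounded and Lipschitz, so $\sup_x|\hat g_k(x)-g_K(x)|=o_p(1)$. Since $g_K$ is Lipschitz,
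$$\|\hat b_k-b_k\|=o_p(\sqrt m),\qquad\text{where}\quad M(b_k)=\operatorname{off}\{R_k^0-g_K(R_k^0)\}.$$
For a suitable $c$, we have $b_k\in\mathcal D_c$ with probability tending to one. The operators in Lemma S1 and (S3) have bounded norm, so those bounds also apply to $\hat b_k$. The pair $(\hat b_k,b_k)$ is independent of fold $k$ and of $(\chi_k,\chi_k')$. Hence (S3) and (S4) give
$$\hat b_k^\top x_k=b_k^\top\chi_k+o_p(\sqrt m). \tag{S5}$$

The matrix $A$ has zero diagonal, $\langle A,W_k\rangle\to0$, and $|W_k|^2\to1$. Lemma S2 therefore gives
$$\langle M(b_k),\sqrt{c_K}A\rangle\to a_K:=c_Ks-\int(x-\zeta^K)g_K\rho_K,$$
$$\|b_k\|^2/m\le d_K+o_p(1),\qquad d_K:=1+c_Ks-2\int xg_K\rho_K+\int g_K^2\rho_K .$$

As $K\to\infty$, (F2) shows that $\zeta^K$ and $g_K$ converge to $\zeta$ in $L^2(dx)$, and that $\rho_K\to\rho$ boundedly and pointwise. Also, $\int xg_K\rho_K=1+\int x(g_K-\zeta^K)\rho_K\to1$. Thus $a_K$ and $d_K$ both converge to $\mathcal J$.

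The same argument applies along any convergent sequence of pairs $(s,\mu)$. The centered measures with second moment at most a given constant form a weakly compact set, so the convergence is uniform. Finally, (S2) and the Cauchy–Schwarz inequality give
$$\Phi\ge\frac1{1+s_\mu}\ge\frac1{1+s},\qquad\text{so}\qquad\mathcal J\ge\frac{s^2}{1+s}>0. \tag{S6}$$
Fix $K$ large enough that $a_K>0$. Then $\|b_k\|^2/m$ is bounded away from zero in probability.

**Step 3: Removing the main effects.** Fix $k$ and condition on the other folds. Let $f=h^\top\hat b_k/\sqrt m$, and let $\mathbb P_k$ denote the average over $I_k$. The matrix $\mathbb P_k(wVV^\top)$ is within $O_p(p/\sqrt n)$ of its expectation, whose eigenvalues are bounded above and away from zero. By Lemma S1,
$$\|\mathbb P_k(wVf)\|\le\|E(wVf)\|+O_p(\sqrt{p/n})=o_p(1).$$
Consequently $\mathbb P_k(Q-f)^2=o_p(1)$.

By construction, $\mathbb P_k(wQV)=0$. Hence
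$$\sqrt N\,\mathbb P_k\{wQ(\hat T-\beta D)\}=\sqrt N\,\mathbb P_k(wfe^\circ)+\sqrt N\,\mathbb P_k\{w(Q-f)e^\circ\}+\sqrt N\,\mathbb P_k(wQ\bar e).$$
Given the instruments in $I_k$, the second term has mean zero and variance $o_p(1)$. The third is $o_p(1)$ by the Cauchy–Schwarz inequality and Condition 3(i). By (S5),
$$\sqrt N\,\mathbb P_k\{wQ(\hat T-\beta D)\}=\sqrt{\iota/m}\;b_k^\top\chi_k+o_p(1).$$

Chebyshev's inequality, (F1) and Lemma S1 also give
$$\mathbb P_k(wQ^2)=\iota\|b_k\|^2/m+o_p(1),$$
$$\sqrt{N/m}\;\mathbb P_k(wQD)=\frac{\iota\sqrt N\,b_k^\top\varphi}{m}+o_p(1)=\frac{\iota a_K}{\sqrt{(K-1)\kappa}}+o_p(1).$$
In the last line, $\nu$ contributes $O_p(m^{-1/2})$, and $r$ contributes $o_p(1)$ by Condition 1.

**Step 4: Conclusion.** Combining these expansions gives
$$\frac{\hat\beta-\beta}{\widehat{\mathrm{se}}}=\frac{\sum_kb_k^\top\chi_k}{(\sum_k\|b_k\|^2)^{1/2}}+o_p(1).$$
The $b_k$ depend only on the vectors $\chi_l'$ and the added diagonals. They are therefore independent of $(\chi_1,\dots,\chi_K)$, and the fraction on the right is exactly standard normal. The same expansions give $m\,\widehat{\mathrm{se}}^2\le v_K+o_p(1)$, with
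$$v_K=\frac{K-1}{K}\,\frac{\kappa\,d_K}{\iota\,a_K^2}.$$
Step 2 shows that $v_K/v^*\to1$ uniformly. ∎

## S3 Proof of Theorem 2

In this section, $E_0$ denotes expectation under the reference law. The functions $T^\dagger,e,\nu,\sigma,\gamma,\omega$ are those of that law.

**Step 1: Construction of the laws.** Let $\tilde T$ be expression (2) evaluated at $(Y,\delta)=(T,1)$. We claim that $E_0(\tilde T\mid O)=T^\dagger$. This is immediate when $\delta=1$.

For $\delta=0$, let $F=1-S$ be the conditional distribution function of $T$. The identity $d(\xi S)=-u\,dF$ gives $(u-\xi)\,dF+S\,d\xi=0$. Therefore
$$E_0(\tilde T\mid O)-T^\dagger=\frac1{S(Y)}\int_Y^\infty\frac{(u-\xi)\,dF+S\,d\xi}{G}=0 .$$

The variables $e_1=e/\sigma$ and $e_2=(\nu-\gamma e)/\omega$ are centered and orthonormal given $Z$. Define
$$\psi_t=\frac{e_1\sin\vartheta+e_2\cos\vartheta}{\omega},\qquad\vartheta=\arctan\frac{t\omega}{\sigma(1-t\gamma)}.$$
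With a dot denoting the derivative in $t$, both $\psi_t$ and $\dot\psi_t$ are bounded and conditionally centered. They satisfy
$$E_0(\psi_t^2\mid Z)=\omega^{-2},\qquad E_0(\psi_t\dot\psi_t\mid Z)=0,\qquad E_0(\dot\psi_t^2\mid Z)=\sigma^{-2}+O(|t|). \tag{S7}$$
Let $\tilde\psi_t$ be $\psi_t$ with $\tilde T$ in place of $T^\dagger$.

Define $\varphi_B$ by $M(\sqrt{n\kappa}\,\varphi_B)=A_B$, and put $q=\varphi_B^\top h$. Then $\sup|q|\lesssim m/\sqrt n\to0$. Let $P_{t,B}$ be the law of $(T,C,D,Z)$ with density $1+q\tilde\psi_t$ relative to the reference law. This density does not involve $C$ and has conditional mean one given $Z$. The instrument distribution and the censoring mechanism are therefore unchanged. By the claim above, the observed data have density $1+q\psi_t$.

Direct calculation gives
$$E_{t,B}(\nu\mid Z)=q\Big(\cos\vartheta+\frac{\gamma\sigma}{\omega}\sin\vartheta\Big),\qquad E_{t,B}(e\mid Z)=q\,\frac\sigma\omega\sin\vartheta=t\,E_{t,B}(\nu\mid Z).$$
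Since $G$ is unchanged, $E_{t,B}(T^\dagger\mid T,D,Z)=T$. Thus (1) holds with effect $\beta_0+t$, direct effects $\phi-t\theta$, interaction coefficients $\varphi_B$ and remainder $|r|\lesssim|tq|$. The vectors $\theta$ and $\Gamma$ are unchanged.

The density tends to one uniformly, and $T$ has bounded range given $(Z,D)$. Hence $\xi$ changes by $o(1)$ uniformly. Integration by parts in (2) shows the same for $T^\dagger$, and then for $\Sigma(Z)$.

Finally, $A_0$ has rank at most two, $|A_0|^2=s-s_\mu$, and $\langle A_0,B\rangle=O(p^{-1/2})$. If $|\operatorname{diag}B|\to0$, it follows that $|A_B|^2\to s$ and that $A_B$ has limiting spectrum $\mu$. Also, $\|A_B\|_{\rm op}$ is bounded when $s=s_\mu$. This proves (i).

**Step 2: Reduction of (ii).** Choose $L$ with $(1/v^*+\pi^2/L^2)^{-1}>v$. Suppose that (ii) fails for every $c$. Along a subsequence, there are then estimators for which the sets $\mathcal B_n$ in (ii) satisfy $\log\Pi(\mathcal B_n)=o(m)$.

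The map $U\mapsto|\operatorname{diag}(U\Lambda U^\top)|$ has mean $O(p^{-1/2})$ and Lipschitz constant $O(p^{-1/2})$ in the Frobenius norm. An $\ell$-Lipschitz function on $SO(p)$ exceeds its mean by $x$ with probability at most $\exp\{-(p-2)x^2/(24\ell^2)\}$ (Meckes, 2019, Theorem 5.17). We may therefore shrink $\mathcal B_n$, losing at most half its measure, so that $\sup_{\mathcal B_n}|\operatorname{diag}B|\to0$.

Let $\Pi'=\Pi(\,\cdot\mid\mathcal B_n)$. In Steps 3 and 4, we draw $B\sim\Pi'$ and then draw the observations from $P_{t,B}$. All estimates are uniform over $|t|\le L/\sqrt m$.

**Step 3: What the data reveal about $B$.** We replace the observations one at a time by Gaussian information, in the spirit of Korada and Montanari (2011). Let $I(j,\lambda)$ be the mutual information between $B$ and $(O_1,\dots,O_j,\sqrt\lambda B+W)$. Let $\bar B$ be the corresponding posterior mean, and put $\mathcal E(j,\lambda)=E|B-\bar B|^2$.

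The next observation has predictive density $1+\bar q\psi_t$, where $\bar q=\varphi_{\bar B}^\top h$. Expand the Kullback–Leibler divergence between $1+q\psi_t$ and this density. By (S7), Lemma S1 and the bound on the diagonal,
$$I(j+1,\lambda)-I(j,\lambda)=\frac{1+o(1)}2E\{(q-\bar q)^2\omega^{-2}\}=\frac m{2n}\{\mathcal E(j,\lambda)+o(1)\},$$
uniformly in $j$ and $\lambda$.

Apply (F4) conditionally on $O_1,\dots,O_j$. It gives $\partial_\lambda I=m\mathcal E/2$ and $0\le-\partial_\lambda\mathcal E\lesssim m$. Hence $I(j+1,\lambda)=I(j,\lambda+1/n)+o(m/n)$. Iterating yields
$$I(n-1,\lambda)=I(0,1+\lambda)+o(m).$$

We next remove the conditioning on $\mathcal B_n$, by an argument related to that of Merhav and Feder (1995). Let $\mathbb Q_B$ be the law of $\sqrt\lambda B+W$, with mixtures $\mathbb Q_\Pi$ and $\mathbb Q_{\Pi'}$. By invariance, $\mathrm{KL}(\mathbb Q_B\|\mathbb Q_\Pi)$ is the same for every $B$ in the support of $\Pi$. Its value is the mutual information $I_\Pi(\lambda)$ under $\Pi$. Consequently
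$$I(0,\lambda)=I_\Pi(\lambda)-\mathrm{KL}(\mathbb Q_{\Pi'}\|\mathbb Q_\Pi)=I_\Pi(\lambda)+o(m),$$
because the last divergence is at most $-\log\Pi(\mathcal B_n)$.

Let $\mathcal E_\Pi(\lambda)$ be the posterior mean squared error in the Gaussian channel under $\Pi$. Both error functions decrease in $\lambda$. For fixed $\lambda>0$,
$$\frac{\lambda m}2\mathcal E(n-1,0)\ge I(n-1,\lambda)-I(n-1,0)\ge\frac{\lambda m}2\mathcal E_\Pi(1+\lambda)-o(m).$$
Apply Lemma S3 to $\sqrt{1+\lambda}\,\Lambda$, and let $\lambda\to0$ using the continuity of $\Phi$. This gives $\mathcal E(n-1,0)\ge1-\Phi-o(1)$. The posterior mean based on $n-1$ observations therefore satisfies
$$E|A_{\bar B}|^2\le|A_0|^2+|\Lambda|^2-\mathcal E(n-1,0)+o(1)\le\mathcal J+o(1). \tag{S8}$$

**Step 4: Fisher information for the causal effect.** Write $\psi_i=\psi_t(O_i)$. The sample has density $\int\prod_i(1+q_i\psi_i)\,d\Pi'$. Its score for $t$ is exactly $\sum_iS_i$, where
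$$S_i=\frac{\bar q_i\dot\psi_i}{1+\bar q_i\psi_i}$$
and $\bar q_i$ uses the posterior mean of $B$ given all observations except $O_i$. By (S7), Lemma S1 and (S8),
$$nES_1^2=\{1+o(1)\}\,nE(\bar q_1^2\sigma^{-2})\le m\{\iota\mathcal J/\kappa+o(1)\}=m\{1/v^*+o(1)\}.$$

For the cross terms, condition on $O_3,\dots,O_n$. Let $a$, $b$ and $d$ be the posterior means of $q_1$, $q_2$ and $q_1q_2$. They are uniformly small functions of $(Z_1,Z_2)$. The predictive density of $(O_1,O_2)$ is $\ell(\psi_1,\psi_2)$, where
$$\ell(x,y)=1+ax+by+dxy .$$
In this notation, $S_1=\dot\psi_1(a+d\psi_2)/\ell$ and $S_2=\dot\psi_2(b+d\psi_1)/\ell$. The identity $(a+dy)(b+dx)=d\,\ell+ab-d$ gives
$$E(S_1S_2\mid O_3,\dots,O_n)=E_0\Big\{(ab-d)\frac{\dot\psi_1\dot\psi_2}{\ell(\psi_1,\psi_2)}\Big\}.$$

Under the reference law, $\dot\psi_i$ is conditionally orthogonal to $1$ and to $\psi_i$, by (S7). Any part of $1/\ell$ that is affine in either argument thus contributes nothing. Apply Taylor's formula in each argument. The remaining part is bounded by a constant times the supremum, over the bounded range of the arguments, of
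$$|\partial_x^2\partial_y^2\ell^{-1}|=\Big|\frac{4d^2}{\ell^3}-\frac{24d\,(d\,\ell+ab-d)}{\ell^4}+\frac{24(d\,\ell+ab-d)^2}{\ell^5}\Big|\lesssim(|ab|+|d|)^2 .$$
Jensen's inequality, the independence of $Z_1$ and $Z_2$, and (F1) now give
$$|ES_1S_2|\lesssim E(|ab|+|d|)^3\lesssim\sup_B(E|q|^3)^2\lesssim(m/n)^3 .$$
The cross terms sum to $O(m^3/n)=o(m)$. The Fisher information of the mixture is therefore at most $m\{1/v^*+o(1)\}$.

**Step 5: Conclusion.** Give $t$ the squared-cosine prior on $[-L/\sqrt m,L/\sqrt m]$, whose information is $\pi^2m/L^2$. Project $\check\beta-\beta_0$ onto this interval. The squared error of the projection, multiplied by $m$, is at most the truncated loss in (ii). Its average over $t$ and $B\sim\Pi'$ is therefore at most $v$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the mean Fisher information plus the prior information. Hence
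$$v\ge\{1/v^*+\pi^2/L^2+o(1)\}^{-1},$$
which contradicts the choice of $L$. ∎

## S4 Proof of Theorem 3

Put $\bar\sigma^2=\lim Ee^2$, $\bar\omega^2=\lim\min_cE(\nu-ce)^2$, and $a=\lim n\|\varphi\|^2/m=s/\kappa$.

By Lemma S1, each matrix $\Omega$ in Section 6 differs from the corresponding multiple of the identity by $o(\sqrt m)$ in Frobenius norm. The same lemma gives $\Omega_{ee}\varphi=\bar\sigma^2\varphi+o(\|\varphi\|)$. These matrices and $\Omega_{ee}^{-1}$ have bounded operator norms. Hence $H/m\to a/\bar\sigma^2$ and $\mathcal V/m\to\bar\omega^2/\bar\sigma^2$, so
$$v_{\rm GEL}=\frac{\bar\sigma^2(a+\bar\omega^2)}{a^2}\ \ge\ \frac{a+1/\kappa}{\iota a^2}=\frac\kappa\iota\,\frac{1+s}{s^2}\ \ge\ v^*. \tag{S9}$$

The first inequality follows from Jensen's inequality and the identity
$$E(\nu-ce)^2=E\omega^2+E\{(\gamma-c)^2\sigma^2\}.$$
It is an equality exactly when $\sigma$, $\omega$ and $\gamma$ are asymptotically constant. This proves (ii).

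The second inequality in (S9) is (S6). Equality there requires $s_\mu=s$ and $\zeta(x)=x/(1+s)$ for $\rho$-almost every $x$. Since $\rho$ has compact support, (S2) applies to polynomials. In the equality case, it shows that the moments $\rho_{(k)}$ of $\rho$ satisfy
$$\rho_{(k+2)}=(1+s)\sum_{j=0}^k\rho_{(j)}\rho_{(k-j)},\qquad\rho_{(0)}=1,\quad\rho_{(1)}=0 .$$
These are the moments of the semicircle law with variance $1+s$. Free cumulants add under free convolution, so $\mu$ is the semicircle law with variance $s$. Conversely, that choice of $\mu$ gives $\Phi=1/(1+s)$. This proves (i).

For (iii), translate the atom to zero, which does not change $\Phi$. Let $\alpha_+$ and $\alpha_-$ be the masses of the open positive and negative half-lines, so that $\alpha_++\alpha_-\le\alpha$. Let $F$ be the distribution function of $\rho$. Let $F_0$ be that of the semicircle density $\rho_0(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$.

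Add to $W$ a diagonal matrix with limiting spectrum $\mu$ and asymptotic proportions $\alpha_+$ and $\alpha_-$ of positive and negative entries. Eigenvalue interlacing gives $-\alpha_+\le F-F_0\le\alpha_-$. By convexity, $\rho^3\ge\rho_0^3+3\rho_0^2(\rho-\rho_0)$. Integrating this inequality and then integrating by parts, we obtain
$$\Phi\ge1+\int_{-2}^2(4-x^2)(\rho-\rho_0)\,dx=1+\int_{-2}^22x\,(F-F_0)\,dx\ge1-4\alpha_+-4\alpha_- .$$
Hence $\mathcal J\ge s-4\alpha$. ∎
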